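# Sharp Quasi-optimality and Monotonicity of Pseudo-time POD Reconstructions for Linear Operator Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-time Proper Orthogonal Decomposition (POD) method recovers the source $f$ in $u=\mathcal Rf$ from a small space generated by the measured data. We ask how the reconstruction compares with the best approximation of $f$ from that space. Let $\mathcal R$ be compact, self-adjoint and positive definite, let the snapshots be computed by the backward Euler scheme, and let the reduced least-squares problem be solved without a penalty. For exact data, we prove that the error is at most $\sqrt5/2$ times the best approximation error and decreases strictly with every added mode. This holds for every source, final time, step size and number of modes, and the constant is sharp. If the reduced forward operator is replaced by the exact one, no finite constant exists in infinite dimensions. Noise adds a term with a computable amplification factor. For sufficiently small time steps, choosing the number of modes by the discrepancy principle gives the optimal order under every Hölder source condition. The estimates rest on a sign property: the stiffness matrix in the POD basis has only positive entries.

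## 1 Introduction

Recovering $f$ from a measurement $m$ of $u=\mathcal Rf$ is the common form of inverse source problems, first-kind integral equations and many imaging tasks [4]. The inverse $\mathcal A=\mathcal R^{-1}$ is typically unbounded, and iterative solvers must apply $\mathcal R$ many times. Model reduction lowers this cost by working in a small subspace.

POD extracts such a subspace from snapshots of an evolution problem [5, 6]. Zhang and Zhang [2] proposed driving the snapshots by the measurement itself, and Cen, Li and Zhang [3] applied this idea to fractional equations. Wei, Xiong, Zhang and Zhang [1] carried it to stationary problems through the pseudo-time equation
$$\tilde u_t+\mathcal A\tilde u=m,\qquad \tilde u(0)=0 .$$
Both the source and the state are then sought in the span $V_N$ of the first $N$ POD modes. The estimates in these works truncate $f$ to $L$ eigenfunctions and contain factors that grow with $L$. They mainly concern the state. For the source, [2, Theorem 2.4] gives a rate in $H^{-1}$ but only boundedness in $L^2$. The experiments suggest more: in [1, Examples 4.4 and 4.6], the source error falls monotonically with $N$.

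A good subspace does not by itself give a good reconstruction. Least-squares projection can diverge for exact data [7], and Galerkin reduction need not even reproduce a source that lies in the subspace. For example, let $f$ be the sum of two orthonormal eigenvectors of $\mathcal A$ with eigenvalues $\mu,\mu'$. Seeking both variables in $\operatorname{span}\{f\}$ returns $\frac{(\mu+\mu')^2}{4\mu\mu'}f$. This leads to our question: *how far can the pseudo-time POD reconstruction be from the best approximation in $V_N$, and can an additional mode make it worse?*

In this paper, we answer this question for positive self-adjoint operators and backward Euler snapshots, which is the scheme used in the computations of [1]. For the unpenalized reconstruction $f_N$ from exact data, Theorem 2.4 gives
$$\|f-f_N\|\le\frac{\sqrt5}{2}\min_{v\in V_N}\|f-v\| .$$
There is no assumption on $f$, the final time or the step size, and the constant is sharp. Theorem 2.5 proves that the error is strictly decreasing, and Theorem 2.6 gives a rate for $f\in D(\mathcal A)$ without spectral truncation. For noisy data and small time steps, Theorem 2.8 shows that $N$ alone can serve as the regularization parameter. The use of one space for both variables is listed as a limitation in [1]. Example 4.2 shows that quasi-optimality is lost if the state is left unreduced.

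Several earlier results are related. The dual least-squares method [4, Section 3.3] attains the best approximation for exact data by construction, but it is a different method, with test space $\mathcal AV_N$. Monotone errors are known for conjugate gradients [8] and, through a sign argument, for certain Lanczos approximations [9]. The near-optimality bounds in [10, 11] concern polynomial Krylov spaces and depend on the condition number. Order optimality for least squares over rational Krylov spaces is proved in [12, 13] by orthogonal polynomials, which are not available for a truncated POD space.

The closest precedent for our method of proof is in systems theory. For the Gramian of $e^{-t\mathcal A}m$ over $(0,\infty)$, the Lyapunov equation gives $a_{ij}=b_ib_j/(\lambda_i+\lambda_j)$ in the notation of Section 2.2. This is the classical canonical form of a balanced realization [14, 15]; see [16] for related positivity results. The formula fails for a finite horizon, discrete steps and mixed snapshots. Theorem 2.3 replaces it by an inequality that holds in all three situations.

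Section 2 develops the structure of the POD basis and the error estimates. Section 3 applies them to the two problem classes of [1]. Section 4 gives extremal examples, and Section 5 discusses extensions.

## 2 Linear Operator Equation

Let $X$ be a real Hilbert space, of finite or infinite dimension, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$.

**Assumption 2.1.** The operator $\mathcal R\in\mathcal L(X)$ is compact and self-adjoint, and $(\mathcal Rv,v)>0$ for $v\neq0$. The source $f\in X$ and the data $m\in X\setminus\{0\}$ satisfy $\|m-\mathcal Rf\|\le\delta$.

This assumption is in force throughout. The eigenvalues of $\mathcal A=\mathcal R^{-1}$, counted with multiplicity, are $0<\mu_1\le\mu_2\le\cdots$.

### 2.1 Pseudo-Time Scheme

Fix $T>0$ and an integer $M\ge1$, and put $\Delta t=T/M$. The backward Euler states and their difference quotients are defined by
$$\tilde u_0=0,\qquad d_j=\frac{\tilde u_j-\tilde u_{j-1}}{\Delta t},\qquad d_j+\mathcal A\tilde u_j=m,\qquad j=1,\dots,M .$$
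With $d_0=m$ and $S=(I+\Delta t\mathcal A)^{-1}$, we have
$$d_j=S^jm,\qquad \mathcal A\tilde u_j=m-d_j,\qquad \Delta t\,\mathcal Ad_j=d_{j-1}-d_j. \tag{2.1}$$
Up to a positive factor, the correlation operator of the snapshot set in [1] is
$$Gv=\Delta t\sum_{j=1}^M\big[(\tilde u_j,v)\,\tilde u_j+(d_j,v)\,d_j\big].$$
Its range is $V=\operatorname{span}\{d_1,\dots,d_M\}\subset D(\mathcal A)$. By (2.1),
$$\mathcal AV\subset W:=V+\operatorname{span}\{m\}. \tag{2.2}$$

**Lemma 2.2.** *Let $\bar u=\Delta t\sum_{j=1}^M\tilde u_j$. There is a symmetric positive semidefinite bilinear form $\Pi$ on $X$ such that*
$$2(\mathcal AGv,v)=(m,v)^2+2(m,v)(\bar u,v)-\Pi(v,v). \tag{2.3}$$
*In particular,*
$$(\mathcal AGv,v)\le0\qquad\text{whenever }(m,v)=0. \tag{2.4}$$

*Proof.* Put $\epsilon_j=(d_j,v)$ and $s_j=(\tilde u_j,v)$. Then $\epsilon_0=(m,v)$, $s_0=0$ and $\Delta t\,\epsilon_j=s_j-s_{j-1}$. By (2.1),
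$$(\mathcal AGv,v)=\sum_{j=1}^M\epsilon_j(\epsilon_{j-1}-\epsilon_j)+\epsilon_0(\bar u,v)-\sum_{j=1}^Ms_j(s_j-s_{j-1}).$$
Apply $2x(x-y)=x^2-y^2+(x-y)^2$ to both sums and telescope. This gives (2.3) with
$$\Pi(v,v)=\epsilon_M^2+s_M^2+\sum_{j=1}^M\big[(\epsilon_j-\epsilon_{j-1})^2+(s_j-s_{j-1})^2\big].\qquad\square$$

### 2.2 Structure of the POD Basis Functions

Let $r=\dim V$. The POD basis functions $\psi_1,\dots,\psi_r$ are orthonormal eigenvectors of $G$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$. If $m\in V$, set $n=r$. Otherwise set $n=r+1$ and $\lambda_n=0$, and let $\psi_n$ be the normalized component of $m$ orthogonal to $V$. In both cases, $\psi_1,\dots,\psi_n$ is an orthonormal basis of $W$ consisting of eigenvectors of $G$.

We choose the signs so that $b_i=(m,\psi_i)\ge0$, and define
$$a_{ij}=(\mathcal A\psi_j,\psi_i),\qquad \theta_N=a_{11}+\dots+a_{NN}.$$
Here $i\le n$ and $j,N\le r$. If $m\in D(\mathcal A)$, we also allow $j=n$ and $N=n$. Let $P_N$ be the orthogonal projection onto $V_N=\operatorname{span}\{\psi_1,\dots,\psi_N\}$, and let $Q_N=I-P_N$.

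**Theorem 2.3.** *The eigenvalues $\lambda_1,\dots,\lambda_r$ are distinct, every $b_i$ is positive, and*
$$a_{ij}\,b_j\ge a_{jj}\,b_i\qquad\text{for } 1\le j<i\le n. \tag{2.5}$$
*Consequently, all $a_{ij}$ are positive, and for $1\le N\le r$,*
$$(\mathcal AP_Nm,Q_Nm)\ge\theta_N\|Q_Nm\|^2. \tag{2.6}$$

*Proof.* An eigenvector $v$ of $G$ with eigenvalue $\lambda>0$ satisfies $(\mathcal AGv,v)=\lambda(\mathcal Av,v)>0$. By (2.4), it is not orthogonal to $m$. Hence the positive eigenvalues are simple and $b_1,\dots,b_r>0$. If $n=r+1$, then $b_n>0$ by construction.

For $j<i$, let $v=b_i\psi_j-b_j\psi_i$. Then $(m,v)=0$ and $(G-\lambda_i)v=(\lambda_j-\lambda_i)b_i\psi_j$. Therefore
$$(\lambda_j-\lambda_i)\,b_i\,(b_ia_{jj}-b_ja_{ij})=(\mathcal AGv,v)-\lambda_i(\mathcal Av,v)\le0,$$
where the last term is absent if $i=r+1$. This proves (2.5), and positivity of all entries follows by symmetry.

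Summing (2.5) over $j\le N$ gives $(\mathcal AP_Nm,\psi_i)\ge\theta_Nb_i$ for $i>N$. Multiplying by $b_i$ and summing over $i>N$ gives (2.6). $\square$

### 2.3 Quasi-optimality of the POD Reconstruction

Let $\mathcal A_N=P_N\mathcal A|_{V_N}$. The Galerkin state corresponding to a source $h\in V_N$ is $\mathcal A_N^{-1}h$. The reduced problem, with both variables in $V_N$ as in [1, 2], is
$$\min_{h\in V_N}\ \|\mathcal A_N^{-1}h-m\|^2+\alpha\|h\|^2,\qquad\alpha\ge0 .$$
Its minimizer is $f_{N,\alpha}=(I+\alpha\mathcal A_N^2)^{-1}f_N$, where
$$f_N=P_N\mathcal AP_Nm$$
is the unpenalized reconstruction. The residual norm of $f_N$ in the reduced problem is $\|Q_Nm\|$.

Define the computable quantity $\Lambda_N=\|Q_N\mathcal AP_Nm\|/\|Q_Nm\|$, with $\Lambda_N=\theta_N$ if $Q_Nm=0$. By (2.6), $\theta_N\le\Lambda_N$.

**Theorem 2.4.** *For all $T$, $M$ and $1\le N\le r$,*
$$\|f-f_N\|\le\frac{\sqrt5}{2}\min_{v\in V_N}\|f-v\|+2\Lambda_N\delta .$$

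*Proof.* We drop the index $N$ from $P,Q,\theta,\Lambda$, and write
$$e=m-\mathcal Rf,\qquad y=Qm,\qquad g=Q\mathcal APm,\qquad z=\mathcal Rf-Pm=y-e .$$
Then $z\in D(\mathcal A)$ and
$$\mathcal Az=f-f_N-g. \tag{2.7}$$
Put $\beta=\|y\|$, $D=\|Qf\|$ and $E=\|P\mathcal Az\|$, so that $\|f-f_N\|^2=D^2+E^2$. We have $\|g\|=\Lambda\beta$. This also holds if $\beta=0$, since then $N=r=n$ and $g=0$ by (2.2).

The operator $\mathcal A_N$ is positive with trace $\theta$, so $\|\mathcal A_N\|\le\theta$. With $w=P\mathcal Az$, the Cauchy–Schwarz inequality in the energy inner product gives
$$E^2=(\mathcal Az,w)\le(\mathcal Az,z)^{1/2}\theta^{1/2}E .$$
Thus $E^2\le\theta(\mathcal Az,z)$.

Next, let $\delta_1=\|Pe\|$ and $\delta_2=\|Qe\|$. By (2.7) and (2.6),
$$(\mathcal Az,z)=(Qf-g,\,y-Qe)-(P\mathcal Az,Pe)\le D\beta+D\delta_2-\theta\beta^2+\Lambda\beta\delta_2+E\delta_1 .$$
Multiply by $\theta$, maximize over the number $\theta\beta$, and use $\theta\le\Lambda$. This yields
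$$E^2\le\tfrac14(D+\Lambda\delta_2)^2+\Lambda D\delta_2+\Lambda\delta_1E\le\tfrac14(D+3\Lambda\delta_2)^2+\Lambda\delta_1E .$$
Hence $E\le\frac12D+\Lambda(\delta_1+\frac32\delta_2)\le\frac12D+2\Lambda\delta$. Inserting this into $(D^2+E^2)^{1/2}$ completes the proof. $\square$

### 2.4 Convergence for Exact Data

In this subsection $\delta=0$. Then $f=\mathcal Am$ and $W\subset D(\mathcal A)$. By (2.5), the coefficients of $f$ satisfy
$$c_i:=(f,\psi_i)=\sum_{j\le n}a_{ij}b_j\ge\theta_ib_i,\qquad i\le n. \tag{2.8}$$

**Theorem 2.5.** *Let $\delta=0$. For $1\le N<r$,*
$$\|f-f_{N+1}\|<\|f-f_N\|\qquad\text{and}\qquad\|f_N\|<\|f_{N+1}\|\le\|f\| .$$

*Proof.* The $i$-th coefficient of $f_N$ is $\sum_{j\le N}a_{ij}b_j$ for $i\le N$, and zero otherwise. Every term in (2.8) is positive. Hence, for $i\le N+1$,
$$0\le(f_N,\psi_i)<(f_{N+1},\psi_i)\le c_i .$$
Both reconstructions lie in $V_{N+1}$, so the claims follow from Parseval's identity. $\square$

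If $N=r=n$, then $f\in V_N$ by (2.2), and $f_N=f$. In all other cases we have the following rate, which also allows a penalty.

**Theorem 2.6.** *Let $\delta=0$, $f\in D(\mathcal A)$ and $1\le N<n$. For all $T$, $M$ and $\alpha\ge0$,*
$$\|f-f_{N,\alpha}\|\le\Big(\frac{3\sqrt5}{2(\mu_1+\dots+\mu_{N+1})}+\frac{\sqrt\alpha}{2}\Big)\|\mathcal Af\| .$$

*Proof.* We first show that
$$a_{il}a_{jj}\le2a_{ij}a_{jl}\qquad\text{for } l<j\le i\le n. \tag{2.9}$$
The case $j=i$ is trivial, so let $j<i$. Let $B$ be the symmetric bilinear form on $W$ with $B(v,v)=2(\mathcal A(G-\lambda_i)v,v)$. Its matrix is $B_{pq}=(s_p+s_q)a_{pq}$, where $s_p=\lambda_p-\lambda_i$.

By (2.4), $B$ is nonpositive on a hyperplane, so it is not positive definite on any two-dimensional subspace. Since $B_{jj}>0$, it is therefore negative semidefinite on the $B$-orthogonal complement of $\psi_j$. Apply the Cauchy–Schwarz inequality to the components of $\psi_i$ and $\psi_l$ in that complement. As $B_{ii},B_{ll}\ge0$, we obtain
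$$\Big|B_{il}-\frac{B_{ij}B_{jl}}{B_{jj}}\Big|\le\frac{B_{ij}B_{jl}}{B_{jj}} .$$
Thus $s_la_{il}a_{jj}\le(s_l+s_j)a_{ij}a_{jl}$. Since $0<s_j<s_l$, this proves (2.9).

Now use $\theta_i\le\theta_l+\sum_{l<j\le i}a_{jj}$, where the sum is empty if $l\ge i$. By (2.8) and (2.9),
$$\theta_ic_i=\sum_l\theta_ia_{il}b_l\le\sum_la_{il}c_l+2\sum_{j\le i}a_{ij}\sum_{l<j}a_{jl}b_l\le3\sum_la_{il}c_l. \tag{2.10}$$

Let $w$ be the component of $f$ orthogonal to $W$. By (2.2) and $f=\sum_jb_j\mathcal A\psi_j$, we have $(\mathcal A\psi_i,w)=0$ for $i<n$ and $(\mathcal A\psi_n,w)=\|w\|^2/b_n$. Therefore
$$(\mathcal Af,\psi_i)\ge\sum_la_{il}c_l,\qquad(\mathcal Af,w)\ge\frac{c_n}{b_n}\|w\|^2\ge\theta_n\|w\|^2. \tag{2.11}$$
Since $Q_Nf=\sum_{i>N}c_i\psi_i+w$, (2.10) and (2.11) give
$$(\mathcal Af,Q_Nf)\ge\tfrac13\theta_{N+1}\|Q_Nf\|^2 .$$
By the min–max principle, $\theta_{N+1}\ge\mu_1+\dots+\mu_{N+1}$. Theorem 2.4 now proves the claim for $\alpha=0$.

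Finally, the spectral theorem gives $\|f_{N,\alpha}-f_N\|\le\frac12\sqrt\alpha\,\|\mathcal A_Nf_N\|$. For $i\le N$, positivity and (2.11) imply
$$0\le(\mathcal A_Nf_N,\psi_i)\le\sum_la_{il}c_l\le(\mathcal Af,\psi_i).$$
Hence $\|\mathcal A_Nf_N\|\le\|\mathcal Af\|$, which completes the proof. $\square$

### 2.5 Convergence for Noisy Data

We now need an upper bound to complement (2.5). Put
$$\kappa=\frac{T}{\mu_1}+\sqrt{\frac{T}{2\mu_1}},\qquad K=2+4\kappa,\qquad\pi_N=\sum_{j\le N}\frac{b_j^2}{\lambda_j}.$$

**Lemma 2.7.** *For $N\le r$ and $i\le n$, we have $0\le(\mathcal AP_Nm,\psi_i)\le K\pi_Nb_i$.*

*Proof.* Let $\bar u_i=(\bar u,\psi_i)$. By Cauchy–Schwarz, $\bar u_i^2\le T\lambda_i$. Taking $v=\psi_i$ in (2.3) gives
$$2\mu_1\lambda_i+\Pi(\psi_i,\psi_i)\le b_i^2+2b_i|\bar u_i| .$$
It follows first that $|\bar u_i|\le\kappa b_i$, and then that $\Pi(\psi_i,\psi_i)\le(1+2\kappa)b_i^2$. Polarizing (2.3), we obtain for $j\le r$
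$$(\lambda_i+\lambda_j)a_{ij}=b_ib_j+b_i\bar u_j+b_j\bar u_i-\Pi(\psi_i,\psi_j)\le Kb_ib_j .$$
Hence $0<a_{ij}b_j\le Kb_ib_j^2/\lambda_j$. Summing over $j\le N$ completes the proof. $\square$

Fix $\tau>1$. The discrepancy principle selects the smallest $N_*\ge0$ with $\|Q_{N_*}m\|\le\tau\delta$, where $P_0=0$ and $f_0=0$. Let $F_p$ be the spectral projection of $\mathcal A$ onto the eigenvalues larger than $p$.

**Theorem 2.8.** *Let $\delta>0$ and let $k\ge1$ be an integer. Suppose that $p$ satisfies*
$$\max\{\mu_1,k/T\}\le p\le1/\Delta t,\qquad\big\|\min\{1,\mathcal A/p\}^k\,\mathcal Rf\big\|\le\tfrac12(\tau-1)\delta. \tag{2.12}$$
*Then $N_*\le r$ exists, and*
$$\|f-f_{N_*}\|\le Cp\delta+\|F_pf\|,$$
*where $C$ depends only on $\tau$, $k$ and $T/\mu_1$.*

The numbers $k$ and $p$ enter only the analysis. The method does not use them.

*Proof.* Let $\ell=\lfloor1/(p\Delta t)\rfloor$. Then $1/(2p)\le\ell\Delta t\le1/p$ and $k\ell\le M$. Define
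$$H=\frac1\ell\sum_{j=1}^\ell S^j,\qquad m'=m-(I-H)^km=H\sum_{i<k}(I-H)^im .$$
We have $0\le I-H\le I-S^\ell\le\min\{1,\mathcal A/p\}$. Hence (2.12) gives
$$\|m-m'\|\le\tfrac12(\tau+1)\delta. \tag{2.13}$$

Moreover, $m'=\sum_{j=1}^{k\ell}\gamma_jd_j$. As a polynomial in $S$, $H$ has coefficient vector of Euclidean norm $\ell^{-1/2}$, and the absolute values of the coefficients of $I-H$ sum to $2$. Young's inequality therefore gives $\sum_j\gamma_j^2\le4^k/\ell$. With $C_1^2=2\cdot4^k$, it follows that $(m',v)^2\le C_1^2p\,(Gv,v)$ for all $v$. Taking $v=\sum_{i\le r}(m',\psi_i)\psi_i/\lambda_i$, we obtain
$$\sum_{i\le r}\frac{(m',\psi_i)^2}{\lambda_i}\le C_1^2p. \tag{2.14}$$

Since $m'\in V$, (2.13) shows that $N=N_*$ exists. If $N\ge1$, its minimality gives
$$\tau\delta<\|Q_{N-1}m\|\le C_1\sqrt{p\lambda_N}+\tfrac12(\tau+1)\delta .$$
Thus $\delta/\sqrt{\lambda_N}\le2C_1\sqrt p/(\tau-1)$. Using (2.13) and (2.14) again,
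$$\sqrt{\pi_N}\le C_1\sqrt p+\frac{(\tau+1)\delta}{2\sqrt{\lambda_N}}\le\frac{2\tau}{\tau-1}C_1\sqrt p .$$
So $\pi_N\le Cp$, which is also true if $N=0$.

We now split the error at frequency $p$. By (2.7) and Lemma 2.7,
$$\|(I-F_p)(f-f_N)\|\le p\|z\|+\|g\|\le p(\tau+1)\delta+K\pi_N\tau\delta\le Cp\delta .$$
For the high frequencies, (2.12) gives $\|F_pm\|\le\tau\delta$. Since $\Delta t\sum_{j\ge1}(1+\Delta t\mu)^{-2j}\le1/(2\mu)$, we have
$$\sum_{i\le r}\lambda_i\|F_p\psi_i\|^2=\Delta t\sum_{j=1}^M\big(\|F_pd_j\|^2+\|F_p\tilde u_j\|^2\big)\le\Big(\frac1{2p}+\frac T{p^2}\Big)\|F_pm\|^2\le\frac{K\tau^2\delta^2}{p}.$$
Lemma 2.7 also gives $\sum_{i\le N}(f_N,\psi_i)^2/\lambda_i\le K^2\pi_N^3$. By Cauchy–Schwarz,
$$\|F_pf_N\|\le K^{3/2}\pi_N^{3/2}p^{-1/2}\tau\delta\le Cp\delta .$$
Adding these bounds and $\|F_pf\|$ completes the proof. $\square$

**Corollary 2.9.** *Fix $T>0$ and $\tau>1$.*

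1. *For every $f\in X$, we have $f_{N_*}\to f$ as $\delta\to0$, provided that $\Delta t=O(\delta)$.*
2. *Let $\nu>0$ and $\|\mathcal A^\nu f\|\le\rho$. If $\delta/\rho$ is sufficiently small and $\Delta t\le\big((\tau-1)\delta/(2\rho)\big)^{1/(1+\nu)}$, then*
$$\|f-f_{N_*}\|\le C\rho^{1/(1+\nu)}\delta^{\nu/(1+\nu)},$$
*where $C$ depends only on $\tau$, $\nu$ and $T/\mu_1$.*

*Proof.* For the first part, take $k=2$ and $p=\eta/\delta$, with a small fixed $\eta>0$. Then
$$\|\min\{1,\mathcal A/p\}^2\mathcal Rf\|\le p^{-1}\|\min\{1,\mathcal A/p\}f\|=o(\delta).$$
So (2.12) holds for small $\delta$, and the upper limit of the error is at most $C\eta$. Now let $\eta\to0$.

For the second part, take $k=\lceil\nu\rceil+1$ and $p=\big(2\rho/((\tau-1)\delta)\big)^{1/(1+\nu)}$. The norm in (2.12) is at most $\rho p^{-1-\nu}$, and $\|F_pf\|\le\rho p^{-\nu}$. $\square$

The rate in the second part is the optimal order for this source condition [4, Section 3.2], and there is no upper restriction on $\nu$.

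## 3 Application of the Estimates

### 3.1 Elliptic Inverse Source Problems

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $X=L^2(\Omega)$. Let $\mathcal A=\mathcal L$ be the Dirichlet realization of $-\nabla\cdot(a\nabla\,\cdot)+c$, where $a$ lies between positive constants and $c\ge0$ is bounded. Assumption 2.1 holds, and Weyl's law with the min–max principle gives $\mu_k\asymp k^{2/d}$.

For exact data and every $f\in L^2(\Omega)$, including discontinuous sources, the error of $f_N$ decreases strictly and is within 12% of the best approximation error. If $f\in D(\mathcal L)$, Theorem 2.6 gives
$$\|f-f_N\|_{L^2}\le CN^{-1-2/d}\|\mathcal Lf\|_{L^2},\qquad1\le N\le r,$$
with $C$ independent of $T$ and $M$. Truncating the eigenfunction expansion gives only the worst-case order $N^{-2/d}$.

The same statements hold for a conforming finite element discretization, with $X$ the finite element space and $\mathcal L$ replaced by the discrete operator. The constants are independent of the mesh, because the discrete eigenvalues are no smaller than the continuous ones.

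### 3.2 Fredholm Integral Equations of the First Kind

Let $\mathcal R=\mathcal K_h$ be a symmetric positive definite discretization of an integral operator, as in [1, Section 3.2]. For the Gaussian kernel, this matrix can be extremely ill-conditioned. The factor $\sqrt5/2$ and the monotonicity for exact data are unaffected by the condition number.

The inverse of $\mathcal K_h$ is never needed. Indeed, $S=(\mathcal K_h+\Delta tI)^{-1}\mathcal K_h$, and (2.1) expresses each $\mathcal A\psi_j$, $j\le r$, as a combination of $m,d_1,\dots,d_M$. Thus $f_N$, $\Lambda_N$ and $N_*$ can all be computed from the data, the snapshots and the noise level.

## 4 Extremal Examples

The following examples are exact calculations. They apply to every operator in Assumption 2.1 with $\dim X=\infty$, and to every fixed $T$ and $M$.

Let $\phi_1$ and $\phi$ be unit eigenvectors of $\mathcal A$ with eigenvalues $\mu_1$ and $\mu>\mu_1$. We will let $\mu\to\infty$ along the spectrum. Take the exact data $m=s\phi_1+\mu\phi$ with $s>0$. On $\operatorname{span}\{\phi_1,\phi\}$, which contains its range, $G$ has the matrix
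$$\begin{pmatrix}s^2\gamma_{11}&s\gamma_{12}\\ s\gamma_{12}&\gamma_{22}\end{pmatrix}.$$
The $\gamma_{ij}$ are positive and independent of $s$. In addition, $\gamma_{11}$ is independent of $\mu$, and $\gamma_{22}\le T+1/\Delta t$.

Given $\varepsilon\in(0,1]$, choose $s>0$ so that
$$s^2\gamma_{11}+s\gamma_{12}(\varepsilon^{-1}-\varepsilon)=\gamma_{22}.$$
Then $\varepsilon\phi_1+\phi$ is an eigenvector with positive entries, so it spans $V_1$. Also $s^2\le\gamma_{22}/\gamma_{11}$, and therefore $f=\mu^2\phi+O(1)$.

**Example 4.1 (the constant is sharp).** Take $\varepsilon=1$. Then
$$f_1=\tfrac14(\mu_1+\mu)(s+\mu)(\phi_1+\phi).$$
Hence $\mu^{-2}\|f-f_1\|\to\sqrt{10}/4$, while $\mu^{-2}\|Q_1f\|\to1/\sqrt2$. The ratio tends to $\sqrt5/2$, so the constant in Theorem 2.4 cannot be lowered.

**Example 4.2 (the exact forward operator is not quasi-optimal).** Take $\varepsilon=\mu_1/\mu$ and $v=\varepsilon\phi_1+\phi$. Then $\|Q_1f\|\le\|f-\mu^2v\|=O(\mu)$. By Theorem 2.4, the relative error of $f_1$ is $O(1/\mu)$.

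Now minimize $\|\mathcal Rh-m\|$ over $h\in V_1$, with the exact operator $\mathcal R$. Since $\mathcal Rv=(\phi_1+\phi)/\mu$, the minimizer is $\frac12\mu(s+\mu)v$. Its relative error tends to $1/2$, so its ratio to the best approximation error is unbounded.

## 5 Conclusion and Extensions

For exact data and backward Euler snapshots, the unpenalized pseudo-time POD reconstruction satisfies a Céa-type inequality with the sharp constant $\sqrt5/2$, and every added mode improves it. For noisy data and small time steps, truncation by the discrepancy principle is an order-optimal regularization method.

Theorems 2.3–2.6 use only the properties (2.2) and (2.4) of the snapshot set. The proof of Lemma 2.2 treats the states and the difference quotients separately. These theorems therefore also hold for either group alone, for any positive weighting of the two groups, and for variable steps if each snapshot's term in $G$ is weighted by its step size. They hold as well for finitely many resolvent snapshots $w=(\mathcal A+s)^{-1}m$, $s\ge0$, with arbitrary positive weights. In that case $(w,v)(\mathcal Aw,v)=-s(w,v)^2$ whenever $(m,v)=0$.

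Symmetry is not used in (2.4), (2.5) or (2.6). Let $\mathcal A$ be an invertible, coercive operator for which $S$ exists and
$$|(\mathcal Av,w)|\le\sigma(\mathcal Av,v)^{1/2}(\mathcal Aw,w)^{1/2},\qquad v,w\in D(\mathcal A),$$
as for coercive convection–diffusion operators. For exact data, the proof of Theorem 2.4 gives $E^2\le\sigma^2\theta(D\beta-\theta\beta^2)\le\sigma^2D^2/4$. The reconstruction is then quasi-optimal with constant $\sqrt{1+\sigma^2/4}$.

Some cases remain open. Our proof of (2.4) does not cover samples of the exact flow at discrete times, which are the snapshots used in the analysis of [1]. The misfit here is measured in the norm of $X$, so scattered sensors and white noise need a separate treatment. We also do not know whether the step-size condition in Theorem 2.8 is necessary.
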